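\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Adv}{\mathsf{Adv}_{\le D}}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{question}[thm]{Question}
\numberwithin{equation}{section}

\title{Lower Bounds for Polynomial Threshold Tests on Sparse Random Graphs via Contiguity under Product Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove, without relying on any conjecture, that thresholding a low-degree polynomial of finite precision fails on two inference problems for sparse random graphs: (1) detection and weak recovery in the stochastic block model below the Kesten--Stigum threshold, for degree and bit length up to $n^{1/26}$, where we also determine the optimal tradeoff between the two testing errors; (2) detection and partial matching in correlated Erd\H{o}s--R\'enyi graphs below Otter's threshold, for degree and bit length $\exp(o(\sqrt{\log n}))$.

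Both results come from a general theorem. Let $\Qb$ be any product measure on a finite product space, and let $\Pb$ be any measure whose degree-$D$ advantage against $\Qb$ is $O(1)$. If $p$ is an integer-valued polynomial of degree $k$ with $|p|\le 2^b$ and $k^8(b+\log k)^{17}=o(D)$, then $\Qb(p\ge0)\to0$ forces $\Pb(p\ge0)\to0$. No noise, symmetry, tail bound or hypercontractivity is assumed. For product nulls and tests of finite precision, this answers the question of whether low-degree lower bounds rule out thresholding.
\end{abstract}

\tableofcontents

\section{Introduction}

A polynomial threshold test evaluates a polynomial of the data and compares the result with a cutoff. Many procedures in network analysis have this form, including subgraph counts, counts of non-backtracking walks and power iteration. The usual evidence that such procedures fail is a bound on the \emph{low-degree advantage} \cite{HS17,Hop18,KWB22}, which compares the mean of a polynomial under the alternative with its second moment under the null. Two moments, however, say little about the sign of a polynomial, since both may be dominated by rare inputs. Ruling out thresholding is posed as an open problem in \cite{Wei25}; see also \cite{DKLP25,HKK+26}. The recent paper \cite{BW27} records that broadly applicable tools for this purpose are still missing. We study the problem in the following setting.

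\begin{defn}[Product null and advantage]
Let $\Omega=\Omega_1\times\cdots\times\Omega_N$ be a product of finite sets, let $\Qb$ be a product measure on $\Omega$ with full support, and let $\Pb$ be any probability measure on $\Omega$. Let $\mathcal P_D$ be the span of the real functions that depend on at most $D$ coordinates. Its members are called polynomials of degree at most $D$; on $\{0,1\}^N$ this is the usual notion. Put
\[
\Adv(\Pb)=\sup_{0\ne g\in\mathcal P_D}\frac{\E_\Pb[g]}{\sqrt{\E_\Qb[g^2]}}\,.
\]
\end{defn}

\begin{defn}[Threshold test]
For integers $k,b\ge1$, a \emph{$(k,b)$-polynomial} is an integer-valued $p\in\mathcal P_k$ with $|p|\le2^b$. A \emph{$(k,b)$-threshold test} is a function $\one_{\{p\ge0\}}$ with $p$ a $(k,b)$-polynomial.
\end{defn}

For instance, a degree-$k$ polynomial on $\{0,1\}^N$ with $\ell$-bit integer coefficients is a $(k,b)$-polynomial with $b=\ell+\lceil k\log_2(N+1)\rceil$. Our two main examples are the following.

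\begin{defn}[Stochastic block model]\label{def-SBM}
Fix $d>0$, an integer $q\ge2$, a positive probability vector $\nu$ on $[q]$, and a symmetric kernel $K:[q]^2\to[-1,\infty)$ with $\sum_j\nu_jK(i,j)=0$ for all $i$. Under $\Pb$, labels $\sigma_1,\ldots,\sigma_n$ are drawn independently from $\nu$, and each pair $uv$ is then an edge independently with probability $\frac dn(1+K(\sigma_u,\sigma_v))$. Only the graph is observed. The null is $\Qb=\mathcal G(n,\frac dn)$. We write
\[
K(i,j)=\sum_{a=1}^{q-1}\lambda_a\phi_a(i)\phi_a(j)\,,\qquad\lambda=\max_a|\lambda_a|\,,
\]
where $\phi_0=1,\phi_1,\ldots,\phi_{q-1}$ is an orthonormal basis of $L^2(\nu)$.
\end{defn}

\begin{defn}[Correlated Erd\H{o}s--R\'enyi model]\label{def-CER}
Fix $d>1$ and $s\in(0,1)$. Draw a parent graph from $\mathcal G(n,\frac d{sn})$ and subsample it twice, independently, keeping each edge with probability $s$. Relabel the second subsample by an independent uniform permutation $\pi_*$. Let $\Pb$ be the law of the resulting pair. The null $\Qb$ is the law of two independent copies of $\mathcal G(n,\frac dn)$.
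\end{defn}

Each model has a conjectured sharp computational threshold.
\begin{itemize}
\item In the block model it is the Kesten--Stigum (KS) threshold $d\lambda^2=1$ \cite{DKMZ11}. Above it, detection and weak recovery can be done efficiently \cite{MNS15,AS18}. Below it the advantage is bounded \cite{HS17,BBK+21}, and low-degree estimators have trivial mean squared error \cite{SW25}. With enough communities, exhaustive search succeeds strictly below the threshold \cite{BMNN16,AS18}.
\item In the correlated model it is $s=\sqrt\alpha$, where $\alpha\approx0.338$ is Otter's constant. Tree counts detect the correlation above it \cite{MWXY24}. Below it the advantage is bounded after conditioning on a typical event \cite{DDL23}, even if one value of $\pi_*$ is revealed \cite{Li25}.
\end{itemize}

These lower bounds control moments and not error probabilities. To reach error probabilities one invokes the low-degree conjecture, which is false in general \cite{BHJK25,Mao26}. The unconditional results in \cite[Theorems~4.3 and 4.4]{KWB22} need a hypercontractive null and a type-I error exponentially small in the degree. Neither is available for sparse graphs, where every fixed dense subgraph appears with probability $n^{-O(1)}$. This leaves two questions.

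\begin{question}
\begin{enumerate}
\item[(1)] Does a bounded advantage against a product null rule out threshold tests whose errors merely tend to zero?
\item[(2)] Can thresholding or ranking low-degree polynomials beat the KS threshold or Otter's threshold?
\end{enumerate}
\end{question}

We answer both questions for polynomials of finite precision.

\begin{thm}[Informal]\label{thm-informal}
\begin{enumerate}
\item[(1)] Let $\Qb$ be any product null. If $\Adv(\Pb)=O(1)$ and $k^8(b+\log k)^{17}=o(D)$, then every $(k,b)$-threshold test with vanishing type-I error has vanishing power.
\item[(2)] In the block model with $d\lambda^2<1$, this conclusion holds for $k,b\le n^{1/26}$. No such test has a better asymptotic error tradeoff than short cycle counts, and labeling each vertex by its largest polynomial score does not achieve weak recovery.
\item[(3)] In the correlated model with $s<\sqrt\alpha$, the conclusion holds when $\log(kb)=o(\sqrt{\log n})$. If the candidate partners of a vertex are ranked by polynomial scores, then with high probability its true partner is not among the first $o(n)$.
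\end{enumerate}
\end{thm}

\begin{remark}
When $d\lambda^2>1$, thresholding the number of cycles of a slowly growing even length gives vanishing errors \cite{MNS15,BMNN16}. So Item~(2) locates the transition for threshold tests exactly, for any fixed number of communities.
\end{remark}

\begin{remark}
Our results have two limitations. First, we need a bound on the precision. For arbitrary real coefficients, Theorem~\ref{thm-main} compares $\Pb(p\ge0)$ with $\Qb(p>-2^{-b}\max|p|)$. In the block model this relative gap is $\exp(-n^{\Omega(1)})$, but we do not know how to remove it. Second, the exponents are large and we have not optimized them. The theorem is useful when the advantage stays bounded up to a large power of $\log n$, which excludes planted clique.
\end{remark}

\subsection{Key challenges and innovations}

Suppose that $|p|\le1$ and that $p\le-2^{-b}$ with high probability under $\Qb$. The argument has three steps.
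\begin{enumerate}
\item[(1)] For every polynomial $g$ we have $(1+pg^2)^2\ge\one_{\{p\ge0\}}$ at every point. So it suffices to find a low-degree $g$ with $pg^2\approx-1$ in $L^4(\Qb)$. This task involves only the null.
\item[(2)] We replace $|p|^{-1/2}$ by a function $h$ that has small \emph{relative} error and has exponentially small weight on high degrees.
\item[(3)] We approximate $h$ in $L^8(\Qb)$ by a polynomial $g$.
\end{enumerate}

The main obstacle is Step~(2). The function $|p|^{-1/2}$ may typically be of size $2^{b/2}$, yet $g$ must remain small on the rare inputs where $|p|$ is close to $1$. An additive approximation must therefore be accurate to a $2^{-\Omega(b)}$ fraction of the range. Noise stability gives only polynomial accuracy. Applying the noise operator gives exponential accuracy, but moves large values onto the rare inputs.

We instead place the input at a vertex of a random cube of dimension $J=O(b)$ with short edges, average $p^4$ over the cube, and take a negative power of the average. The input is exchangeable with the other $2^J-1$ vertices. This has two consequences: the ratio of $p^4$ to its average has mean exactly one, which controls the rare inputs, and high degrees are damped by $e^{-\Omega(J)}$. Moreover, partial averages of $p^4$ are polynomials of the same degree. We can thus compare $p^4$ with its average one direction at a time, losing a factor $J$ and not $2^J$.

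\subsection{Comparison to related work}

Lower bounds for threshold tests were proved for non-Gaussian component analysis in \cite{DKLP25} and for noisy lifts of regular graphs in \cite{Yu26}. The papers \cite{HKK+26,CL26} start, as we do, from a bound on the advantage. After adding noise, \cite{HKK+26} treats symmetric statistics of vectors and a single constant-size subgraph count of a Gaussian matrix, and \cite{CL26} treats eigenvalue tests against the GOE. None of these results covers a sparse Erd\H{o}s--R\'enyi null.

When $\Pb$ matches the moments of $\Qb$ exactly, the question is whether bounded independence fools threshold functions. On the uniform cube this holds for arbitrary real coefficients and each fixed degree \cite{DGJ+10,DKN10,Kan11}, with bounds that grow faster than exponentially in the degree. For the Gaussian measure a near-optimal polynomial bound appears in \cite{Gau27}. Our bound depends on the precision, but it is polynomial in the degree, is uniform over product measures, and needs only a bounded advantage. Optimal error tradeoffs for efficient tests in the spiked Wigner model were obtained under hardness conjectures in \cite{MW25,NW26}. Theorem~\ref{thm-SBM}(2) is an unconditional analogue for a restricted class of tests.

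Several ingredients come from earlier work. We rely on the recent proof of the Gotsman--Linial conjecture \cite{Ope26}. Polynomial majorants built from exponentially accurate approximations go back to \cite{Baz09,Bra10}, and our certificates have the shape of those in \cite{Put93}. Local concentration of polynomials is a theme of \cite{KKL17,OST20,KM22}. Step~(3) adapts the use of complex noise rates in \cite{MN14,EI20}. From \cite{Li25} we take the notion of a one-sided test, Proposition~\ref{prop-Li}, and the method of bounding matching accuracy by conditioning on one value of $\pi_*$. That paper excludes efficient one-sided tests assuming the low-degree conjecture.

\subsection{Notation}

Norms $\|\cdot\|_r$ of functions on $\Omega$ are taken under $\Qb$. We write $h^{=\ell}$ for the orthogonal projection of $h$ onto $\mathcal P_\ell\cap\mathcal P_{\ell-1}^\perp$, and define $h^{\le\ell}$ and $h^{>\ell}$ accordingly. With $L=\mathrm d\Pb/\mathrm d\Qb$ we have
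\[
\E_\Pb[g]=\E_\Qb[L^{\le D}g]\ \text{ for }g\in\mathcal P_D\,,\qquad\Adv(\Pb)=\|L^{\le D}\|_2\,.
\]
For $z\in\mathbb C$ let $T_zh=\sum_\ell z^\ell h^{=\ell}$. When $z\in[0,1]$, this is the Markov operator that resamples each coordinate independently with probability $1-z$. We write $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants. Asymptotic notation for the graph models may depend on their fixed parameters.

\subsection{Organization of this paper}

Sections~\ref{sec-general}, \ref{sec-SBM} and \ref{sec-CER} prove Items~(1), (2) and (3) of Theorem~\ref{thm-informal}, respectively. Appendix~\ref{app-prelim} contains the sensitivity bounds, and Appendix~\ref{app-proofs} contains two deferred proofs.

\section{Low-degree advantage and contiguity for threshold tests}\label{sec-general}

We use the following terms, the second of which is from \cite{Li25}.

\begin{defn}
A sequence of tests $f:\Omega\to\{0,1\}$ achieves \emph{weak detection} if $\Pb(f=1)-\Qb(f=1)=\Omega(1)$. It is a \emph{one-sided test} if $\Qb(f=1)=o(1)$ and $\Pb(f=1)=\Omega(1)$.
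\end{defn}

Estimators compare several polynomials, so we treat systems of inequalities. For integers $M,k\ge1$ and $\gamma,\epsilon\in(0,\frac12]$, put
\[
D_*(M,k,\gamma,\epsilon)=C\Big(\frac M\epsilon\Big)^{72}k^8\log^{17}\Big(\frac{kM}{\gamma\epsilon}\Big)\,,
\]
where $C$ is sufficiently large. This quantity does not depend on $N$ or on $\Qb$.

\begin{thm}\label{thm-main}
Let $\Qb$ be a product null, let $\Pb$ be arbitrary, let $p_1,\ldots,p_M\in\mathcal P_k$, and set $A=\{\min_ap_a\ge0\}$.
\begin{enumerate}
\item[(1)] If $|p_a|\le1$ for all $a$ and $D\ge D_*(M,k,\gamma,\epsilon)$, then
\[
\Pb(A)\le\Adv(\Pb)\Big(\sqrt{\Qb(\min\nolimits_ap_a>-\gamma)}+\epsilon\Big)\,.
\]
\item[(2)] If every $p_a$ is a $(k,b)$-polynomial and $D\ge D_*(M,k,2^{-b-1},\epsilon)$, then
\begin{align}
\Pb(A)&\le\Adv(\Pb)\big(\sqrt{\Qb(A)}+\epsilon\big)\,,\label{eq-contiguity}\\
\big|\Pb(A)-\E_\Qb[L^{\le D}\one_A]\big|&\le M\epsilon\,\Adv(\Pb)\,.\label{eq-transfer}
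\end{align}
\end{enumerate}
\end{thm}

Thus $L^{\le D}$ acts as the true likelihood ratio on such events. We record the asymptotic consequences, including one for spectral tests with no condition on the rate at which their errors vanish.

\begin{cor}\label{cor-main}
Suppose that $\Adv(\Pb)=O(1)$.
\begin{enumerate}
\item[(1)] If $k^8(b+\log k)^{17}=o(D)$, then no sequence of $(k,b)$-threshold tests is one-sided. If moreover $\Adv(\Pb)=1+o(1)$, then none achieves weak detection.
\item[(2)] Let $\mathbf M$ be an $R\times R$ matrix with entries in $\mathcal P_k$ and $\|\mathbf M\|_{\mathrm{op}}\le2^b$ everywhere. Let $\beta\in(0,1]$ satisfy $(kb\log(2R)/\beta)^{25}=o(D)$. If $\Qb(\|\mathbf M\|_{\mathrm{op}}>1)\to0$, then $\Pb(\|\mathbf M\|_{\mathrm{op}}\ge1+\beta)\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
For Item~(1), apply \eqref{eq-contiguity} and \eqref{eq-transfer} with $M=1$ and an arbitrarily small fixed $\epsilon$, noting that $\|L^{\le D}-1\|_2^2=\Adv(\Pb)^2-1$. For Item~(2), let $\ell=\lceil\log(2R)/\beta\rceil$, so that $(1+\beta)^{2\ell}\ge2R$, and put
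\[
p=\frac{\operatorname{tr}\big((\mathbf M^\top\mathbf M)^\ell\big)-2R}{2R\cdot4^{b\ell}}\in\mathcal P_{2k\ell}\,,\qquad\gamma=\frac1{2\cdot4^{b\ell}}\,.
\]
Then $|p|\le1$. We have $p\ge0$ when $\|\mathbf M\|_{\mathrm{op}}\ge1+\beta$, and $p\le-\gamma$ when $\|\mathbf M\|_{\mathrm{op}}\le1$. Now apply Theorem~\ref{thm-main}(1).
\end{proof}

Theorem~\ref{thm-main} rests on an approximation result about $\Qb$ alone. For $\tau\in(0,\frac12]$ define
\[
\psi(t)=1\ \text{ for }t\ge0\,,\qquad\psi(t)=1+\frac t{(t^4+\tau^4)^{1/4}}\ \text{ for }t<0\,.
\]
This function is nondecreasing with values in $[0,1]$. Since $(t^4+\tau^4)^{1/4}\le|t|+\tau$, it satisfies $\psi(t)\le\tau/|t|$ for $t<0$.

\begin{proposition}\label{prop-certificate}
Let $p_1,\ldots,p_M\in\mathcal P_k$ satisfy $|p_a|\le1$, and let $\tau,\epsilon\in(0,\frac12]$. There are polynomials $g_1,\ldots,g_M$ of degree at most $C(M/\epsilon)^{72}k^8\log^{17}(kM/(\tau\epsilon))$ such that
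\[
\Big\|1+\sum_{a=1}^Mp_ag_a^2-\prod_{a=1}^M\psi(p_a)\Big\|_4\le\epsilon\,.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-main} assuming Proposition~\ref{prop-certificate}]
Apply the proposition with $\tau=\epsilon\gamma/2$ and accuracy $\epsilon/6$. Write $r=1+\sum_ap_ag_a^2$, $F=\prod_a\psi(p_a)$ and $A_\gamma=\{\min_ap_a>-\gamma\}$. We have $r\ge1$ on $A$, and $r^2\in\mathcal P_D$ by the choice of $D_*$. Hence
\begin{equation}\label{eq-majorant}
\Pb(A)\le\E_\Pb[r^2]=\E_\Qb[L^{\le D}r^2]\,.
\end{equation}
Next, $\|r^2-F^2\|_2\le\|r-F\|_4\|r+F\|_4\le\epsilon/2$. Also $0\le F\le1$, with $F=1$ on $A$ and $F\le\epsilon/2$ outside $A_\gamma$. Therefore $\|r^2\|_2\le\sqrt{\Qb(A_\gamma)}+\epsilon$, and the Cauchy--Schwarz inequality gives Item~(1).

For Item~(2), divide each polynomial by $2^{b+1}$ and take $\gamma=2^{-b-1}$. Integrality gives $A_\gamma=A$, which proves \eqref{eq-contiguity}. It also gives $\|r^2-\one_A\|_2\le\epsilon$, so \eqref{eq-majorant} yields
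\begin{equation}\label{eq-upper}
\Pb(A)\le\E_\Qb[L^{\le D}\one_A]+\epsilon\,\Adv(\Pb)\,.
\end{equation}
The complement of $A$ is the disjoint union of the $M$ events $\{p_1\ge0,\ldots,p_{a-1}\ge0,\,-p_a-1\ge0\}$. The proof of \eqref{eq-upper} applies to each, since $|p_a+1|\le2^{b+1}$. Summing these bounds and using $\E_\Qb[L^{\le D}]=1$ gives the other half of \eqref{eq-transfer}.
\end{proof}

\subsection{Averaging over a random cube}

The following lemma carries out Step~(2). We call $u$ an \emph{$(M,k)$-cutoff} if it is a product of at most $M$ factors, each a monotone $[0,1]$-valued function of a member of $\mathcal P_k$.

\begin{lemma}\label{lem-cube}
Let $p\in\mathcal P_k$ with $|p|\le1$, let $W=p^4+\tau^4$ with $\tau\in(0,\frac12]$, and let $u$ be an $(M,k)$-cutoff. Let $J\ge1$ and $1/\eta\ge2J$ be integers. There is a function $h:\Omega\to[0,\tau^{-1/2}]$ such that
\begin{align}
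\|h^{>4/\eta}\|_2&\le\tau^{-1/2}e^{-J/4}\,,\label{eq-tail}\\
\|W^{1/8}h-u\|_8&\le2\Delta^{1/8}\,,\qquad\text{where }\Delta=160MkJ\sqrt\eta\,\log(1/\tau)\,.\label{eq-relative}
\end{align}
\end{lemma}
\begin{proof}
Draw $X,X'$ independently from $\Qb$. Independently draw subsets $S_1,\ldots,S_J$ of $[N]$, each containing every coordinate independently with probability $\eta$. For $t\in\mathbb F_2^J$, let $S(t)$ be the symmetric difference of the sets $S_i$ with $t_i=1$. Let $X^t$ agree with $X'$ on $S(t)$ and with $X$ elsewhere, so that $X^0=X$. For a function $g$ on $\Omega$ write $\overline g=2^{-J}\sum_tg(X^t)$. Define
\[
\Gamma=\overline W^{\,-1/8}\,\overline u\,,\qquad h(x)=\E[\Gamma\mid X=x]\,.
\]
Since $W\ge\tau^4$, both $\Gamma$ and $h$ take values in $[0,\tau^{-1/2}]$.

Fix $t'\in\mathbb F_2^J$. Exchanging $X_e$ with $X'_e$ for all $e\in S(t')$ preserves the joint law of all the variables. It sends $X^t$ to $X^{t+t'}$ and fixes every average $\overline g$. We call this the exchange symmetry.

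\medskip\noindent\emph{Proof of \eqref{eq-tail}.} Let $g=h^{>4/\eta}$. By the exchange symmetry,
\begin{equation}\label{eq-duality}
\|g\|_2^2=\E[\Gamma g(X)]=\E[\Gamma\overline g]\le\tau^{-1/2}\,\E[\overline g^2]^{1/2}\,,\qquad\E[\overline g^2]=2^{-J}\sum_t\E[g(X)g(X^t)]\,.
\end{equation}
If $t$ has Hamming weight $w$, then $X^t$ arises from $X$ by resampling each coordinate independently with probability $\eta_w=\frac12(1-(1-2\eta)^w)$. Since $2\eta w\le1$, we have $\eta_w\ge\eta w/2$. The function $g$ lives on degrees above $4/\eta$, so
\[
\E[g(X)g(X^t)]=\E_\Qb[g\,T_{1-\eta_w}g]\le e^{-2w}\|g\|_2^2\,.
\]
Summing over $t$ gives $\E[\overline g^2]\le\big(\frac{1+e^{-2}}2\big)^J\|g\|_2^2\le e^{-J/2}\|g\|_2^2$. With \eqref{eq-duality} this proves \eqref{eq-tail}.

\medskip\noindent\emph{Proof of \eqref{eq-relative}.} Let $R=W(X)/\overline W$. By conditional Jensen and $0\le\overline u\le1$,
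\begin{equation}\label{eq-split}
\|W^{1/8}h-u\|_8\le\E\big[(R^{1/8}-1)^8\big]^{1/8}+\E\big[(\overline u-u(X))^8\big]^{1/8}\,.
\end{equation}
We show that both expectations are at most $\Delta$. Realize the pair as $(X_e,X'_e)=(U_e^{y_e},U_e^{-y_e})$, where $U^+,U^-\sim\Qb$ and a uniform $y\in\{\pm1\}^N$ are independent. Given $U^\pm$ and the sets defining $S(t)$, the coordinate $X_e^t$ is a function of $y_e$ alone. So a member of $\mathcal P_\ell$ evaluated at $X^t$ is a polynomial of degree at most $\ell$ in $y$. Adding the $i$th unit vector $\mathbf e_i$ to $t$ flips $y$ on $S_i$.

The exchange symmetry gives $\E[R]=1$. Using $|x-1|^4\le|x^4-1|$ and $\log x\le x-1$ for $x>0$, we obtain
\[
\E\big[(R^{1/8}-1)^8\big]\le\E\big[(\sqrt R-1)^2\big]=2-2\E\sqrt R\le-\E\log R\,.
\]
Let $W_i$ be the average of $W(X^t)$ over those $t$ supported on $\{1,\ldots,i\}$. Then $W_0=W(X)$, $W_J=\overline W$ and $W_i=\frac12(W_{i-1}+W'_{i-1})$, where $W'_{i-1}$ is $W_{i-1}$ with $y$ flipped on $S_i$. Given $U^\pm$ and $S_1,\ldots,S_{i-1}$, the variable $W_{i-1}$ is a polynomial of degree at most $4k$ in $y$ with values in $[\tau^4,2]$. Its logarithm ranges over an interval of length at most $5\log(1/\tau)$. Lemma~\ref{lem-noise} therefore gives
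\[
-\E\log R=\sum_{i=1}^J\E\log\frac{W_i}{W_{i-1}}\le\sum_{i=1}^J\E\big|\log W'_{i-1}-\log W_{i-1}\big|\le J\cdot32k\sqrt\eta\cdot5\log(1/\tau)\le\Delta\,.
\]

For the second term, Lemma~\ref{lem-noise} applied to each factor of $u$ gives $\E|u(X^{\mathbf e_i})-u(X)|\le8Mk\sqrt\eta$. By the exchange symmetry, the same bound holds along every edge of $\mathbb F_2^J$. Each $t$ is at most $J$ edges from $0$, so
\[
\E\big[(\overline u-u(X))^8\big]\le\E|\overline u-u(X)|\le8MkJ\sqrt\eta\le\Delta\,.
\]
Inserting the two bounds into \eqref{eq-split} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-certificate}}

Truncating $h$ at degree $4/\eta$ gives a good approximation in $L^2$, but truncation can greatly increase the $L^8$ norm. The next lemma avoids this at a polynomial cost in the degree. It is proved in Appendix~\ref{app-L8}.

\begin{lemma}\label{lem-L8}
Let $\ell,m\ge1$ be integers. If $|h|\le1$ and $\|h^{>\ell}\|_2\le e^{-8m}$, then some polynomial $g$ of degree at most $C\ell^4(m+\log\ell)$ satisfies $\|g-h\|_8\le2e^{-m}$.
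\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop-certificate}]
Put $W_a=p_a^4+\tau^4$ and $u_a=\one_{\{p_a<0\}}\prod_{c<a}\psi(p_c)^{1/2}$. Each $u_a$ is an $(M,k)$-cutoff. Telescoping the product gives
\begin{equation}\label{eq-telescope}
\prod_a\psi(p_a)=1-\sum_a\big(1-\psi(p_a)\big)\prod_{c<a}\psi(p_c)=1+\sum_ap_aW_a^{-1/4}u_a^2\,.
\end{equation}
Choose
\[
\kappa=\frac\epsilon{12M}\,,\quad m=\Big\lceil\log\frac2{\kappa\sqrt\tau}\Big\rceil\,,\quad J=32m\,,\quad\frac1\eta=\Big\lceil\big(160MkJ\kappa^{-8}\log(1/\tau)\big)^2\Big\rceil\,.
\]
Then $1/\eta\ge2J$ and $\Delta\le\kappa^8$. Lemma~\ref{lem-cube} supplies $h_a$ with $\|W_a^{1/8}h_a-u_a\|_8\le2\kappa$. By \eqref{eq-tail}, Lemma~\ref{lem-L8} applies to $\sqrt\tau\,h_a$ with $\ell=4/\eta$. After rescaling, it gives a polynomial $g_a$ with $\|g_a-h_a\|_8\le2\tau^{-1/2}e^{-m}\le\kappa$. As $W_a\le2$, we get $\|W_a^{1/8}g_a-u_a\|_8\le4\kappa$. Since $|p_a|\le W_a^{1/4}$, H\"older's inequality yields
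\[
\big\|p_ag_a^2-p_aW_a^{-1/4}u_a^2\big\|_4\le\big\|W_a^{1/4}g_a^2-u_a^2\big\|_4\le4\kappa(2+4\kappa)\le\frac\epsilon M\,.
\]
Summing over $a$ and using \eqref{eq-telescope} gives the required accuracy.

It remains to bound the degree. With $\Lambda=\log(kM/(\tau\epsilon))$, we have $m=O(\Lambda)$, $\ell=O(M^{18}\epsilon^{-16}k^2\Lambda^4)$ and $\log\ell=O(\Lambda)$. Hence $\deg g_a=O(M^{72}\epsilon^{-64}k^8\Lambda^{17})$.
\end{proof}

\section{Detection and recovery in the stochastic block model}\label{sec-SBM}

Throughout this section we work in the model of Definition~\ref{def-SBM} with $d\lambda^2<1$, and we set
\[
k=b=\lfloor n^{1/26}\rfloor\,,\qquad D=\lfloor n/\log n\rfloor\,.
\]
For fixed $M$ and $\epsilon$, Theorem~\ref{thm-main}(2) then applies to $(k,b+2)$-polynomials once $n$ is large.

For $\ell\ge3$, let $Y_\ell$ be the number of $\ell$-cycles in the graph, and put $\mu_\ell=d^\ell/(2\ell)$ and $\delta_\ell=\sum_a\lambda_a^\ell$. Let $Z_\ell$ be independent Poisson variables with means $\mu_\ell$, and define
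\[
L_\infty=\prod_{\ell\ge3}(1+\delta_\ell)^{Z_\ell}e^{-\mu_\ell\delta_\ell}\,.
\]
The partial products form a martingale. It converges in $L^2$, with $\E[L_\infty^2]=\exp(\sum_\ell\mu_\ell\delta_\ell^2)<\infty$. This variable is the likelihood ratio of the limiting cycle counts \cite{MNS15,BMNN16}.

\begin{thm}\label{thm-SBM}
\begin{enumerate}
\item[(1)] No sequence of $(k,b)$-threshold tests is one-sided.
\item[(2)] For every $t\ge0$, with the supremum taken over all $(k,b)$-threshold tests,
\[
\lim_{n\to\infty}\ \sup_f\big\{\Pb(f=1)-t\,\Qb(f=1)\big\}=\E(L_\infty-t)_+\,.
\]
\item[(3)] Let $p_{u,i}$, for $u\in[n]$ and $i\in[q]$, be $(k,b)$-polynomials, and let $\widehat\sigma_u$ be the smallest $i$ maximizing $p_{u,i}$. Then for all $i,j\in[q]$,
\[
\frac1n\sum_{u=1}^n\big(\one_{\{\sigma_u=i\}}-\nu_i\big)\one_{\{\widehat\sigma_u=j\}}\longrightarrow0\quad\text{in probability}\,.
\]
\end{enumerate}
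\end{thm}

Item~(2) identifies every supporting line of the limiting tradeoff curve. Item~(3) says that each estimated community of linear size contains the true labels in their prior proportions, so weak recovery fails.

Let $L_{uv}^{ij}$ be the density with respect to $\Qb$ of the graph given $\sigma_u=i$ and $\sigma_v=j$. We need the following low-degree computation, which is proved in Appendix~\ref{app-SBM}.

\begin{lemma}\label{lem-SBM}
\begin{enumerate}
\item[(1)] For every fixed polynomial $\Psi$ in finitely many variables,
\[
\|L^{\le D}-\Psi(Y)\|_2^2\to\E\big[(L_\infty-\Psi(Z))^2\big]\quad\text{and}\quad\E_\Qb[\Psi(Y)_+]\to\E[\Psi(Z)_+]\,.
\]
In particular, $\Adv(\Pb)=O(1)$.
\item[(2)] Uniformly over $u\ne v$ and $i,j\in[q]$, we have $\|(L_{uv}^{ij})^{\le D}-L^{\le D}\|_2=O(n^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-SBM}]
Item~(1) follows from Corollary~\ref{cor-main} and Lemma~\ref{lem-SBM}(1).

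For Item~(2), fix $\epsilon>0$. Poisson variables have exponential moments, so polynomials in $Z$ are dense in $L^2$. Choose $\Psi$ with rational coefficients such that $\E[(L_\infty-t-\Psi(Z))^2]\le\epsilon^2$. By \eqref{eq-transfer} and Lemma~\ref{lem-SBM}(1), uniformly over threshold tests $f$,
\[
\big|\Pb(f=1)-t\,\Qb(f=1)-\E_\Qb[\Psi(Y)f]\big|\le\epsilon+o(1)\,.
\]
The quantity $\E_\Qb[\Psi(Y)f]$ is at most $\E_\Qb[\Psi(Y)_+]$, with equality for $f=\one_{\{\Psi(Y)\ge0\}}$. This $f$ is a $(k,b)$-threshold test for large $n$, because a fixed positive multiple of $\Psi(Y)$ is integer-valued, has bounded degree, and is bounded by $n^{O(1)}$. Finally, $\E_\Qb[\Psi(Y)_+]$ converges to $\E[\Psi(Z)_+]$, which is within $\epsilon$ of $\E(L_\infty-t)_+$. Letting $\epsilon\to0$ proves Item~(2).

For Item~(3), take $u\ne v$ and let $A=\{\widehat\sigma_u=\widehat\sigma_v=j\}$. This event is defined by $2(q-1)$ inequalities between scores. Writing a strict inequality $p>p'$ as $p-p'-1\ge0$, each is given by a $(k,b+2)$-polynomial. By Lemma~\ref{lem-SBM}, both $\Pb$ and its conditional versions have bounded advantage. Applying \eqref{eq-transfer} to each and using Lemma~\ref{lem-SBM}(2), we find that $\Pb(A\mid\sigma_u,\sigma_v)=\Pb(A)+o(1)$ uniformly. Consequently
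\[
\E\big[(\one_{\{\sigma_u=i\}}-\nu_i)(\one_{\{\sigma_v=i\}}-\nu_i)\one_A\big]=o(1)
\]
uniformly over $u\ne v$. So the average in Item~(3) has second moment $o(1)$.
\end{proof}

\section{Detection and matching in correlated random graphs}\label{sec-CER}

We now turn to the model of Definition~\ref{def-CER}.

\begin{thm}\label{thm-CER}
Suppose that $s<\sqrt\alpha$ and $\log(kb)=o(\sqrt{\log n})$.
\begin{enumerate}
\item[(1)] No sequence of $(k,b)$-threshold tests is one-sided.
\item[(2)] Fix a vertex $i$ and $(k,b)$-polynomials $p_1,\ldots,p_n$ of the two graphs. Rank $[n]$ in decreasing order of $p_j$, breaking ties by index. If $\ell=o(n)$, then the probability that $\pi_*(i)$ is among the first $\ell$ vertices tends to $0$, uniformly over $i$ and the polynomials.
\end{enumerate}
\end{thm}

In particular, matching every vertex to its highest-scoring candidate recovers $o(n)$ pairs in expectation. The only input specific to this model is the following known bound, stated here for constant average degree.

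\begin{proposition}[{\cite[Section~3.1]{Li25}}, extending \cite{DDL23}]\label{prop-Li}
Let $s<\sqrt\alpha$ and $\log D=o(\sqrt{\log n})$. There are a constant $C_0$ and an event $\mathcal E$ of probability $1-o(1)$, determined by the parent graph, with the following property. For all $i,j$, the law $\Pb_{ij}$ of the two graphs given $\mathcal E$ and $\pi_*(i)=j$ satisfies $\Adv(\Pb_{ij})\le C_0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-CER}]
Take $D=\lceil(kb)^{25}\log n\rceil$. Then Proposition~\ref{prop-Li} applies. For large $n$, so does \eqref{eq-contiguity}, with any fixed $\epsilon$ and any fixed number of $(k,b+2)$-polynomials. Since $\mathcal E$ is independent of $\pi_*$, we have $\Pb(\cdot\mid\mathcal E)=\frac1n\sum_j\Pb_{ij}$. Hence every threshold test satisfies
\[
\Pb(f=1)\le C_0\big(\sqrt{\Qb(f=1)}+\epsilon\big)+o(1)\,,
\]
which proves Item~(1).

For Item~(2), fix $M\ge2$ and partition $[n]$ into groups of sizes between $M$ and $2M$. Let $A_j$ be the event that $j$ is ranked first within its group. It is defined by fewer than $2M$ inequalities given by $(k,b+2)$-polynomials. Each group has exactly one winner, so $\sum_j\Qb(A_j)\le n/M$. By \eqref{eq-contiguity} and Jensen's inequality,
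\[
\Pb\big(A_{\pi_*(i)}\mid\mathcal E\big)=\frac1n\sum_j\Pb_{ij}(A_j)\le C_0\big(M^{-1/2}+\epsilon\big)\,.
\]
This holds for every partition, so we may relabel the partition by an independent uniform permutation. A vertex among the first $\ell$ then fails to win its group with probability at most $2M\ell/(n-1)=o(1)$. The probability in Item~(2) is therefore at most $C_0(M^{-1/2}+\epsilon)+o(1)$. Let $M\to\infty$ and $\epsilon\to0$.
\end{proof}

\appendix

\section{Preliminary results on threshold functions}\label{app-prelim}

For $f:\{\pm1\}^m\to\{0,1\}$, call an ordered pair $(x,y)$ \emph{sensitive} if $x,y$ differ in exactly one coordinate and $f(x)\ne f(y)$. The average sensitivity $\operatorname{AS}(f)$ is $2^{-m}$ times the number of sensitive pairs.

\begin{lemma}[\cite{Ope26}]\label{lem-GL}
If $p$ has degree at most $k$ on $\{\pm1\}^m$ and $f=\one_{\{p\ge0\}}$, then $\operatorname{AS}(f)\le8k\sqrt m$.
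\end{lemma}

Since this result is recent, we include a proof. Credit for the argument belongs to \cite{Ope26}.

\begin{proof}
We may assume $k\le\sqrt m$, since $\operatorname{AS}(f)\le m$. After adding a small positive constant, we may also assume that $p$ never vanishes. In $\mathbb R^{\{\pm1\}^m}$ with the standard inner product, let $V_r=\{|p|^{1/2}g:\deg g\le r\}$. Let $\Pi_r$ be the orthogonal projection onto $V_r\cap V_{r-1}^\perp$, which has dimension $\binom mr$. Put $B=\sum_r(r-\frac m2)\Pi_r$. For a matrix $E$ write $\|E\|^2=2^{-m}\sum_{x,y}E_{xy}^2$. Then $\|B\|^2=m/4$.

Let $X_j$ be multiplication by $x_j$. It is symmetric and maps $V_r$ into $V_{r+1}$, so $\Pi_rX_j\Pi_s=0$ when $|r-s|>1$. The commutator $BX_j-X_jB$ has blocks $(r-s)\Pi_rX_j\Pi_s$, so $\|BX_j-X_jB\|\le\|X_j\|=1$. It also equals $(UX_jU^*-U^*X_jU)/(2\mathrm i)$ for the unitary $U=\sum_r\mathrm i^r\Pi_r$, so its operator norm is at most $1$. Its entries are $B_{xy}(y_j-x_j)$. Let $a_\ell$ be $2^{-m}$ times the sum of $B_{xy}^2$ over pairs at Hamming distance $\ell$. The two norm bounds give
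\[
|B_{xy}|\le\tfrac12\ \text{ for }x\ne y\,,\qquad\sum_\ell\ell a_\ell\le\frac m4=\sum_\ell a_\ell\,.
\]
Hence $\sum_{\ell\ge2}a_\ell\le a_0$, and so $m/4-a_1\le2a_0$. Let $a_*$ be the contribution of sensitive pairs to $a_1$. Summing $\frac14=B_{xy}^2+(\frac14-B_{xy}^2)$ over these pairs gives
\[
\tfrac14\operatorname{AS}(f)\le a_*+\big(\tfrac m4-a_1\big)\le2(a_*+a_0)\,.
\]

Let $H$ be multiplication by $\operatorname{sgn}(p(x))\prod_jx_j$. Its diagonal entries agree on sensitive pairs, so $4(a_*+a_0)\le\|BH+HB\|^2$. The full parity is orthogonal to every polynomial of degree below $m$, so $\Pi_rH\Pi_s=0$ when $r+s<m-k$. As $H$ is orthogonal, the numbers $\|\Pi_rH\Pi_s\|^2$ form the joint law of two $\operatorname{Bin}(m,\frac12)$ variables $R,S$ with $R+S\ge m-k$. Moreover $\|BH+HB\|^2=\E(R+S-m)^2$.

Put $\xi=R-\frac m2+k$ and $\zeta=\frac m2-S$. Then $\xi\ge\zeta$, and $\xi$ has the law of $\zeta+k$. Therefore
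\[
\E(R+S-m)^2\le\E(\xi-\zeta)^2\le2\E\big[\xi|\xi|-\zeta|\zeta|\big]=4\int_0^k\E|\zeta+t|\,\mathrm dt\le2k\sqrt m+2k^2\le4k\sqrt m\,.
\]
Combining these bounds gives $\operatorname{AS}(f)\le2\E(R+S-m)^2\le8k\sqrt m$.
\end{proof}

We use this lemma through the standard reduction from noise sensitivity to average sensitivity \cite{Per04,DRST14}.

\begin{lemma}\label{lem-noise}
Let $p$ have degree at most $k$ on $\{\pm1\}^N$. Let $\varphi$ be monotone on the range of $p$, with values in an interval of length $I$. Let $y$ be uniform, and obtain $y'$ by flipping each coordinate independently with probability $\eta$, where $1/\eta$ is an integer. Then
\[
\E\big|\varphi(p(y))-\varphi(p(y'))\big|\le8kI\sqrt\eta\,.
\]
\end{lemma}
\begin{proof}
Integrating over the level sets of $\varphi$, it suffices to prove $\Pr(f(y)\ne f(y'))\le8k\sqrt\eta$ for a threshold function $f$ of degree at most $k$. Let $m=1/\eta$, and give each coordinate $e$ an independent uniform color $c(e)\in[m]$. For fixed $y$ and $c$, the map $z\mapsto f((y_ez_{c(e)})_e)$ is a threshold function of degree at most $k$ on $\{\pm1\}^m$. If $z$ is uniform and one uniformly chosen coordinate of $z$ is flipped, the two inputs to $f$ have the law of $(y,y')$. By Lemma~\ref{lem-GL}, the values differ with probability at most $8k\sqrt m/m$.
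\end{proof}

\section{Supplementary proofs}\label{app-proofs}

\subsection{Proof of Lemma~\ref{lem-L8}}\label{app-L8}

Let $\delta=e^{-8}/\ell$ and $T=T_{1-\delta}$. Expanding $(I-T)^m$ shows that
\[
h=(I-T)^mh+Th_1\qquad\text{for some }h_1\text{ with }|h_1|\le2^m\,.
\]
The operator $(I-T)^m$ multiplies degree $j$ by $(1-(1-\delta)^j)^m\le\min\{1,\delta j\}^m$. So the first term has $L^2$ norm at most $2e^{-8m}$. Its supremum norm is at most $2^m$, and hence
\begin{equation}\label{eq-rough}
\|(I-T)^mh\|_8\le(2e^{-8m})^{1/4}(2^m)^{3/4}\le e^{-m}\,.
\end{equation}

To approximate $Th_1$, consider the bounded analytic family $\xi\mapsto T_{\tanh^2\xi}$ on the strip $|\operatorname{Im}\xi|\le\pi/4$. For real $\xi$ the operator is Markov, so it is a contraction on $L^\infty$. For $|\operatorname{Im}\xi|=\pi/4$ we have $|\tanh\xi|=1$, so it is a contraction on $L^2$. Stein's interpolation theorem \cite{Ste56}, applied to each half of the strip, shows that it is a contraction on $L^r$ for $r=\pi/(2|\operatorname{Im}\xi|)$. In particular,
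\[
\|T_{\tanh^2\xi}\,h_1\|_8\le2^m\qquad\text{whenever }|\operatorname{Im}\xi|\le\pi/16\,.
\]
The function $\operatorname{artanh}$ maps the unit disk onto $\{|\operatorname{Im}\xi|<\pi/4\}$. Put $z(\zeta)=\tanh^2(\frac14\operatorname{artanh}\zeta)$ and expand
\[
T_{z(\zeta)}h_1=\sum_{j\ge0}c_j\zeta^j\,,\qquad|\zeta|<1\,.
\]
Cauchy's estimate gives $\|c_j\|_8\le2^m$. Since $z$ has real Taylor coefficients and $z(0)=0$, we have $c_j\in\mathcal P_j$.

Choose $\zeta\in(0,1)$ with $z(\zeta)=1-\delta$, and let $w=\sqrt{1-\delta}$. Then
\[
1-\zeta\ge\frac{1-\zeta}{1+\zeta}=\Big(\frac{1-w}{1+w}\Big)^4\ge v:=\Big(\frac\delta4\Big)^4\,.
\]
Let $j_0=\lceil(2m+\log(1/v))/v\rceil=O(\ell^4(m+\log\ell))$ and $g=\sum_{j\le j_0}c_j\zeta^j$. Summing the geometric tail gives $\|Th_1-g\|_8\le2^me^{-vj_0}/v\le e^{-m}$. Together with \eqref{eq-rough}, this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem-SBM}}\label{app-SBM}

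The first part of the argument follows the overlap method of \cite{BBK+21}. Let $G_e$ be the edge indicators. For an edge set $H$ put
\[
\chi_H=\prod_{e\in H}\frac{G_e-d/n}{\sqrt{(d/n)(1-d/n)}}\,,\qquad K_H(\sigma)=\prod_{uv\in H}K(\sigma_u,\sigma_v)\,,\qquad\beta=\frac d{n-d}\,.
\]
The $\chi_H$ with $|H|\le D$ form an orthonormal basis of $\mathcal P_D$, and $\E_\Pb[\chi_H\mid\sigma]=\beta^{|H|/2}K_H(\sigma)$. Fix $t>1$ with $td\lambda^2<1$. For $0\le a,c\le q-1$ define
\[
R_{ac}=\sum_{|H|\le D}(t\beta)^{|H|}\,\E\big[\phi_a(\sigma_1)\phi_c(\sigma_2)K_H(\sigma)\big]^2\,.
\]
We first show that
\begin{equation}\label{eq-R}
R_{00}=O(1)\,,\qquad R_{ac}=O(n^{-1/2})\ \text{ for }(a,c)\ne(0,0)\,.
\end{equation}

Let $\sigma'$ be an independent copy of $\sigma$. Write $y_u^a=\phi_a(\sigma_u)\phi_a(\sigma'_u)$, $e_D(x)=\sum_{j\le D}x^j/j!$, and
\[
\Xi=\frac{t\beta}2\sum_{u,v\in[n]}K(\sigma_u,\sigma_v)K(\sigma'_u,\sigma'_v)\,.
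\]
Expanding $e_D(\Xi)$ gives a combination of the products $K_H(\sigma)K_H(\sigma')$ over multigraphs $H$, with loops allowed, having at most $D$ edges. The coefficients are nonnegative, and equal $(t\beta)^{|H|}$ when $H$ is simple. After multiplication by $y_1^ay_2^c$, the expectation of each product is a square. Thus
\begin{equation}\label{eq-replica}
R_{ac}\le\E\big[y_1^ay_2^c\,e_D(\Xi)\big]\,.
\end{equation}
Let $V=n^{-1/2}\sum_u(\phi_a(\sigma_u)\phi_c(\sigma'_u))_{1\le a,c\le q-1}$. This is a normalized sum of i.i.d.\ bounded centered vectors with identity covariance. We have $\Xi=\frac{t\beta n}2\sum_{a,c}\lambda_a\lambda_cV_{ac}^2$. So $|\Xi|\le\theta|V|^2/2$ for some fixed $\theta\in(0,1)$ and all large $n$.

By exchangeability, we may replace $y_1^ay_2^c$ in \eqref{eq-replica} by
\[
\frac{(\sum_uy_u^a)(\sum_uy_u^c)-\sum_uy_u^ay_u^c}{n(n-1)}\,.
\]
When $(a,c)\ne(0,0)$, this is $O(n^{-1/2})(1+|V|)$. So \eqref{eq-R} follows once we prove
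\begin{equation}\label{eq-overlap}
\E\big[(1+|V|)\,e_D(\theta|V|^2/2)\big]=O(1)\,.
\end{equation}
Fix $\theta'\in(\theta,1)$. Apply Bernstein's inequality along a sufficiently fine finite net of directions. This gives $c_0>0$ such that $\Pr(|V|\ge x)=O(e^{-\theta'x^2/2})$ for $0\le x\le c_0\sqrt n$. Bounding $e_D$ by the exponential, the event $|V|\le c_0\sqrt n$ contributes $O(1)$ to \eqref{eq-overlap}. Its complement has probability $e^{-\Omega(n)}$. There we use $|V|^2=O(n)$ and $e_D(x)\le\rho^{-D}e^{\rho x}$, valid for $x\ge0$ and $\rho\in(0,1]$. Since $D=o(n)$, a small constant $\rho$ makes this contribution $o(1)$. This proves \eqref{eq-overlap} and \eqref{eq-R}.

\medskip\noindent\emph{Proof of Item~(2).} By symmetry take $(u,v)=(1,2)$. The identity $\one_{\{\sigma_1=i\}}/\nu_i=\sum_{a\ge0}\phi_a(i)\phi_a(\sigma_1)$ shows that the coefficient of $\chi_H$ in $L_{12}^{ij}-L$ is
\[
\sum_{(a,c)\ne(0,0)}\phi_a(i)\phi_c(j)\,\beta^{|H|/2}\,\E\big[\phi_a(\sigma_1)\phi_c(\sigma_2)K_H(\sigma)\big]\,.
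\]
Item~(2) follows from the triangle inequality and \eqref{eq-R}.

\medskip\noindent\emph{Proof of Item~(1).} We have $\|L^{\le D}\|_2^2=\sum_{|H|\le D}\beta^{|H|}\E[K_H]^2$. For fixed $m$, the terms with $|H|>m$ contribute at most $t^{-m}R_{00}=O(t^{-m})$. Consider the terms with $|H|\le m$. If $H$ has a leaf, then $\E[K_H]=0$. Graphs with more edges than vertices contribute $O_m(1/n)$. The remaining graphs are disjoint unions of cycles. There are $(1+o(1))n^{|H|}/\prod_\ell((2\ell)^{m_\ell}m_\ell!)$ such graphs with $m_\ell$ cycles of each length $\ell$, and each has $\E[K_H]=\prod_\ell\delta_\ell^{m_\ell}$. Letting $n\to\infty$ and then $m\to\infty$, we obtain
\begin{equation}\label{eq-norm}
\|L^{\le D}\|_2^2\to\exp\Big(\sum_{\ell\ge3}\mu_\ell\delta_\ell^2\Big)=\E[L_\infty^2]\,.
\end{equation}

The joint factorial moments of the $Y_\ell$ count tuples of distinct cycles. Under either measure, tuples that are not vertex-disjoint contribute $O(1/n)$, because their union has more edges than vertices. Vertex-disjoint cycles appear independently. An $\ell$-cycle appears with probability $(d/n)^\ell$ under $\Qb$ and $(d/n)^\ell(1+\delta_\ell)$ under $\Pb$. So the joint moments converge to those of independent Poisson variables, with means $\mu_\ell$ under $\Qb$ and $\mu_\ell(1+\delta_\ell)$ under $\Pb$. In particular,
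\[
\E_\Qb[\Psi(Y)^2]\to\E[\Psi(Z)^2]\,,\qquad\E_\Pb[\Psi(Y)]\to\E[L_\infty\Psi(Z)]\,.
\]
The method of moments and uniform integrability also give $\E_\Qb[\Psi(Y)_+]\to\E[\Psi(Z)_+]$. Finally, $\Psi(Y)\in\mathcal P_D$ for large $n$, so by \eqref{eq-norm},
\[
\|L^{\le D}-\Psi(Y)\|_2^2=\|L^{\le D}\|_2^2-2\E_\Pb[\Psi(Y)]+\E_\Qb[\Psi(Y)^2]\to\E\big[(L_\infty-\Psi(Z))^2\big]\,.
\]
This completes the proof.\qed

\end{document}
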